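# Minimizing Truck Emission under a Hard Deadline in Õ(M/√ε) Time When the Optimal Plan Has Flexible Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the choice of a path and speeds that minimize the emission of a heavy-duty truck under a hard deadline, in a network with $M$ road segments. Su et al. gave a fast dual heuristic whose error is bounded only after the run. We give a deterministic approximation scheme for bounded, Lipschitz, convex total emission functions. It assumes that one optimal plan is *$\kappa$-flexible*: the plan can absorb small changes of the deadline, with second-order cost controlled by a given parameter $\kappa$. No other route needs to be flexible, and the emission rate may be discontinuous. The scheme always meets the deadline and the speed limits. Under the assumption it emits at most $1+\varepsilon$ times the optimum. Its running time is $\tilde O(\kappa^{3/4}M/\sqrt\varepsilon)$. For constant $\kappa$, we show that this is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis (SETH). Without flexibility, SETH rules out any exponent of $1/\varepsilon$ below one.

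**Index Terms**—Timely transportation, emission, speed planning, approximation scheme, restricted shortest path

## I. INTRODUCTION

A long-haul truck can lower its emission by taking a better route and by driving at better speeds. A delivery deadline couples these decisions, since time spent on one road must be recovered on another. Su et al. [1] formulated the resulting problem for trucks whose emission rate jumps when the gear or the fuel injection strategy changes. They proved it NP-hard and proposed a bisection on the Lagrange multiplier $\lambda$ of the deadline $T$.

Their main guarantee [1, Thm. 3] is that the returned plan is feasible and exceeds the optimum by at most $\lambda(T-\delta(\lambda))$, where $\delta(\lambda)$ is its travel time. This gap cannot be prescribed in advance. Approximation schemes do allow a prescribed error $\varepsilon$, but they treat speed planning as an extra burden on top of path planning, and their running time grows at least linearly in $1/\varepsilon$.

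We show that speed planning can make the problem easier. If the optimal plan can adjust its speeds smoothly, a timing error of order $\sqrt\varepsilon$ can be repaired at the marginal price of time, with a further loss of order $\varepsilon$. To use this in near-linear time, we must overcome three difficulties. The marginal price is unknown, inflexible routes can hide the flexible one, and rounding errors must not accumulate along a path. Our **contributions** are as follows.

▷ We compute a feasible plan in time $\tilde O(\kappa^{3/4}M/\sqrt\varepsilon)$. It is $(1+\varepsilon)$-optimal whenever some optimal plan is $\kappa$-flexible (Theorem 1).

▷ As the main tool, we approximate the problem with a quadratic lateness penalty, for all destinations and all due times in a bounded range at once. For a fixed penalty weight and bounded objective values, additive error $\eta$ takes time $\tilde O(M/\sqrt\eta)$. This needs no flexibility (Theorem 2).

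▷ We prove a matching lower bound under SETH for $\kappa=16$ (Theorem 3).

These are asymptotic results. The hidden logarithmic factors are large, and we report no experiments.

## II. RELATED WORK

**Restricted Shortest Path (RSP).** RSP is the case of fixed speeds. Handler and Zang [9] studied its Lagrangian dual, and the classical approximation schemes are [3], [4]. When the deadline may be exceeded by a factor $1+\varepsilon$, Ashvinkumar, Bernstein and Karczmarz [5] obtained faster algorithms for directed graphs, and Ashvinkumar [6] recently reached near-linear time. Abboud et al. [8] proved SETH lower bounds for RSP and Subset Sum. Our lower bound is a short reduction from theirs.

**Path selection and speed optimization.** Lorenz et al. [7] gave approximation schemes for routing with delay-dependent link costs. Deng et al. [2] gave a scheme and a dual heuristic for trucks. Su et al. [1] extended the heuristic to discontinuous rates. Table I compares the guarantees, with $N$ the number of nodes.

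| Work | Speed planning | Deadline | Emission | Time |
|---|---|---|---|---|
| [4] | no | met | $1+\varepsilon$ | $O(MN(\log\log N+1/\varepsilon))$ |
| [6] | no | within $1+\varepsilon$ | $1+\varepsilon$ | $\tilde O(M/\varepsilon^9)$ |
| [2] | yes | met | $1+\varepsilon$ | $\tilde O(MN^2/\varepsilon^2)$ |
| [1] | yes | met | a posteriori gap | $\tilde O(M)$ |
| This work, $\kappa$-flexible instances | yes | met | $1+\varepsilon$ | $\tilde O(\kappa^{3/4}M/\sqrt\varepsilon)$ |

TABLE I: Guarantees of earlier algorithms and of this work.

**Other related studies.** We borrow several ideas. Bracketing a solution between two stored ones appears in the Subset Sum scheme of Kellerer et al. [10], and pairs of paths represent parts of a Pareto frontier in [11]. Adding a quadratic penalty to obtain a supporting parabola is the idea behind Moreau envelopes and the smooth variational principle [12]. Approximating a convex curve with $O(1/\sqrt\varepsilon)$ pieces is classical [13], and adaptive dyadic directions are used for convex hulls in [14].

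## III. MODEL AND PROBLEM FORMULATION

### A. Total Emission Function

The network is a directed graph $G=(V,E)$ with $N$ nodes and $M\ge N-1$ edges, possibly parallel. Speed limits restrict the travel time of edge $e$ to $[t_l^e,t_u^e]$, where $t_l^e>0$. Let $c^e(t)$ be the least emission over all speed profiles that traverse $e$ in time $t$. This function is convex even for the discontinuous rates of [1]; see [1, Prop. 1]. Its evaluation is the subject of [1, Sec. IV]. We count an evaluation, an arithmetic operation, a comparison or a rounding as one step.

We measure time in units of the deadline, so $T=1$. Throughout, we assume a known bound $W$ such that

$$1\le c^e\le W,\qquad t_u^e\le W,\qquad c^e\text{ is }W\text{-Lipschitz}.\tag{1}$$

The notation $\tilde O$ hides factors polylogarithmic in $M$, $W$ and the other parameters of the statement.

### B. Problem Formulation

Since arriving early is allowed, put $\bar c^e(t)=\min\{c^e(t'):t'\le t\}$, with $\bar c^e(t)=\infty$ for $t<t_l^e$. This function is convex and non-increasing. For origin $o$ and destination $d$, the problem of [1] is

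$$\mathrm{OPT}=\min\Big\{\sum_{e\in P}\bar c^e(t^e):\ P\text{ an }o\text{–}d\text{ path},\ \sum_{e\in P}t^e=1\Big\}.\tag{2}$$

We assume that it is feasible. A *plan* is a walk together with a point $(t,c)$ on the graph of the edge function for each traversed edge. Its time and cost are the sums of these coordinates. Allowing walks does not change OPT, because cycles can be deleted.

### C. Flexible Instances

**Definition 1.** Let $\kappa\ge1$. An instance is *$\kappa$-flexible* if some optimal solution $(P,t^e)$ of (2) admits a price $\lambda^*\ge0$ and shares $\varphi_e\ge0$ with $\sum_{e\in P}\varphi_e=1$ such that

$$\bar c^e(t^e+\varphi_ex)\le\bar c^e(t^e)+\varphi_e\big(-\lambda^*x+\kappa\,\mathrm{OPT}\,x^2\big)\quad\text{for }e\in P,\ |x|\le\kappa^{-1/2}.\tag{3}$$

Thus edge $e$ absorbs the share $\varphi_e$ of a change $x$ in the deadline. An edge driven at a speed limit or a switching speed can receive share zero. The algorithm does not know $P$, $\lambda^*$ or the shares.

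**Lemma 1.** *(i) Suppose each $\bar c^e$ is twice continuously differentiable outside a finite set. Then, for all but finitely many feasible deadlines, the instance is $\kappa$-flexible for some finite $\kappa$, which may depend on the network and the deadline.*

*(ii) Suppose an optimal solution spends total time at least $a>0$ on edges for which $\bar c^e$ is twice differentiable on $[(1-a)t^e,(1+a)t^e]$, with second derivative at most $b\,\mathrm{OPT}/t^e$. Then the instance is $\max\{a^{-4},b/a\}$-flexible.*

*Proof.* See Appendix IX-A. □

In case (ii), $\kappa$ does not depend on the size of the network. Our main result is the following.

**Theorem 1.** *Given a feasible instance satisfying (1), $\varepsilon\in(0,1)$ and $\kappa\ge1$, Algorithm 1 runs deterministically in time $\tilde O(\kappa^{3/4}M/\sqrt\varepsilon)$. It returns a path and travel times that meet the deadline and all speed limits. If the instance is $\kappa$-flexible, their emission is at most $(1+\varepsilon)\mathrm{OPT}$.*

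## IV. SPEED PLANNING

We first replace each emission function by a small polygon. Call a function *admissible* if it is nonnegative, convex, non-increasing and piecewise linear on an interval $[t_0,\infty)$ with $t_0>0$. It is $+\infty$ to the left of $t_0$.

**Lemma 2.** *For $\eta\in(0,1)$, an admissible $g^e$ with $\bar c^e\le g^e\le(1+3\eta)\bar c^e$ can be computed in time $\tilde O(\eta^{-1/2})$.*

*Proof.* See Appendix IX-B. □

Next we give routes an incentive to be flexible. For $\beta>0$ and $0<\omega<1$, define

$$h^e(t)=\min_{0\le z\le\omega t}\Big[\tfrac12g^e(t-z)+\tfrac12g^e(t+z)+\beta(\omega t-z)\Big].\tag{4}$$

**Lemma 3.** *The function $h^e$ is admissible. It can be computed, together with a minimizer $z(t)$, in time linear in the size of $g^e$.*

*Proof.* See Appendix IX-C. □

A plan for the functions $h^e$ encodes two plans for the functions $g^e$ on the same walk. Their total times are $t-z$ and $t+z$, where $0\le z\le\omega t$. If their mean cost is $c$, the $h$-cost is $c+\beta(\omega t-z)$. We call the line segment joining their (time, cost) totals the *chord* of the plan.

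Call $(t,c)$ *attainable* between two nodes if some plan for the functions $\bar c^e$ has time at most $t$ and cost at most $c$. By convexity, every point of a chord is attainable.

## V. AN APPROXIMATION SCHEME WITH PERFORMANCE GUARANTEE

### A. Soft Deadlines

In place of the linear Lagrangian term of [1], we use a quadratic lateness penalty. For $k\ge100$, a node $v$ and a due time $x$, let

$$F_v(x)=\min\Big\{4,\ \min_{(t,c)}\big[c+k(t-x)_+^2\big]\Big\},\tag{5}$$

where $(t,c)$ ranges over the totals of plans from $o$ to $v$.

**Theorem 2.** *Let the edge functions be admissible and stored as sorted lists of breakpoints. Let $k\ge100$ and $\eta\in(0,1)$. In time $\tilde O(M\sqrt{k/\eta})$ one can compute functions $U_v$ with $F_v\le U_v\le F_v+\eta$ on $[-2,1]$, for all $v$.*

*Whenever $x\in[-2,1]$ and $U_v(x)<4$, the computation supplies a witness plan with $c+k(t-x)_+^2\le U_v(x)$. Its totals, and its chord for functions of the form (4), take time $\tilde O(1)$ to retrieve. The plan itself takes time $\tilde O(M\sqrt{k/\eta})$.*

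We prove Theorem 2 in Section VI.

### B. The Algorithm

Set

$$\eta=\frac{\varepsilon}{3600\sqrt\kappa},\quad k=100\kappa,\quad\Delta=\sqrt{\eta/k},\quad\beta=4k\Delta,\quad\omega=64\sqrt\kappa\,\Delta<\tfrac14 .$$

Split every edge into two halves, each with function $\frac12\bar c^e(2t)$ and polygon $\frac12g^e(2t)$. By convexity this preserves OPT. It preserves (3) if each half receives half of the share.

**Algorithm 1.** Start with the fastest plan as a candidate. For each power of two $C\in[1,2NW]$, divide all costs by $C$ and do the following.

1. Apply Theorem 2 from $o$ with the functions $h^e$. Apply it from $d$ in the reversed graph with the functions $g^e$.
2. For every node $v$ and every $x\in\Delta\mathbb Z\cap[-1,1]$, retrieve the forward chord and the backward total, where witnesses exist. If a witness has $t<x$, add idle time so that $t=x$. In the forward case, also increase $z$ by $\omega$ times the added time.
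3. At each $v$, compute the lower envelope of the forward chords. For each backward total $(t_B,c_B)$, evaluate it at time $1-t_B$. If the value is finite, adding $c_B$ gives a candidate.

Return the candidate of least unscaled cost, after deleting cycles and idle time.

The adjustment in Step 2 moves both ends of a chord to later times. It preserves attainability, the bound $z\le\omega t$ and the penalized objective.

*Proof of Theorem 1.* Every candidate is attainable in time 1, so the output is feasible. Each node has $O(1/\Delta)$ chords, and their envelope takes near-linear time [15]. The total time is therefore $\tilde O(M\sqrt{k/\eta})=\tilde O(\kappa^{3/4}M/\sqrt\varepsilon)$.

Now assume flexibility, and take the scale at which $\frac12\le\mathrm{OPT}\le1$. Summing (3) at $x=\kappa^{-1/2}$ gives $\lambda^*\le2\sqrt\kappa$. Finiteness of (3) at $x=-\kappa^{-1/2}$ gives $\varphi_e\le\sqrt\kappa\,t^e$.

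Each half-edge has share at most $\frac12$. So the optimal path has a node $v$ at which both the prefix and the suffix have share at least $\frac14$. Let their totals be $(\tau_1,c_1)$ and $(\tau_2,c_2)$.

*A lower bound at $v$.* Every attainable $(\tau_1+y,c)$ from $o$ to $v$ satisfies

$$c\ge c_1-\lambda^*y-\tfrac k4y^2.\tag{6}$$

Indeed, if $|y|\le1/(4\sqrt\kappa)$, then (3) lets us drive the suffix in time $\tau_2-y$ at cost at most $c_2+\lambda^*y+4\kappa y^2$. Optimality then gives (6). For larger $|y|$, we have $c_1-\lambda^*y\le1+2\sqrt\kappa|y|\le24\kappa y^2$, so (6) follows from $c\ge0$.

For such a point, define its *offset* $Y=y/\Delta$ and its *excess* $X=(c+\lambda^*y-c_1)/\eta$. Then (6) reads $X\ge-Y^2/4$. The same definitions and bound apply from $v$ to $d$, relative to $(\tau_2,c_2)$.

For $i=1,2$, choose a grid point $x_i$ such that $\lambda_i=2k(\tau_i-x_i)$ lies in $[\lambda^*,\lambda^*+2k\Delta]$. These points lie in $[-1,1]$. The penalty of a time $\tau_i+y\ge x_i$ is $\lambda_i^2/(4k)+\lambda_iy+ky^2$. The comparison plans used below have penalized objective less than 3, so both witnesses exist.

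*The backward witness at $x_2$.* The optimal suffix has $g$-cost at most $c_2+3\eta$. Comparing the witness with it gives

$$X_B-2|Y_B|+Y_B^2\le4 .$$

Together with $X_B\ge-Y_B^2/4$, this yields $|Y_B|\le4$ and $X_B\le5$.

*The forward witness at $x_1$.* Let $\alpha\ge\frac14$ be the share of the prefix. On its edges take $z_e=16\Delta\varphi_e/\alpha$, which is at most $\omega t^e$. These values sum to $16\Delta$. By (3), the mean cost of the two resulting plans is at most $c_1+4\kappa(16\Delta)^2\le c_1+11\eta$. Passing to the polygons adds at most $6\eta$.

Let the chord of the witness have a midpoint of offset $Y$ and excess $X$, and put $Z=z/\Delta$. Since $\beta\Delta=4\eta$ and $0\le(\lambda_1-\lambda^*+\beta\omega)\Delta\le3\eta$, the comparison gives

$$X-3|Y|+Y^2-4Z\le11+6+1-64=-46.\tag{7}$$

Using $X\ge-Y^2/4$, we obtain

$$4Z\ge46+\tfrac34Y^2-3|Y|\ge4|Y|+16 .$$

Hence the chord contains the point of offset $-Y_B$. It also contains the reflection of that point in its midpoint, which has offset $2Y+Y_B$.

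Excess is affine along the chord. Applying (6) to the reflected point, and then (7), shows that the excess at offset $-Y_B$ is at most

$$2X+\tfrac14(2|Y|+4)^2\le2X+2Y^2+8\le8Z+6|Y|\le14Z .$$

The witness has time $t\le2$, because its penalty is below 4. Thus $Z\le2\omega/\Delta=128\sqrt\kappa$.

Joining this point to the backward witness gives total time 1, and the terms in $\lambda^*$ cancel. The cost is at most $\mathrm{OPT}+(1792\sqrt\kappa+5)\eta\le\mathrm{OPT}+\varepsilon/2\le(1+\varepsilon)\mathrm{OPT}$. □

## VI. SOLVING ALL SOFT-DEADLINE PROBLEMS

We propagate line segments that lie above the functions $F_v$. Two searches with nearby prices bracket a good segment, and no error accumulates while they stay close. When they separate, they yield a longer segment. Its relative gain in length is of order $1/K$, for a parameter $K$, while the added error is of order $\eta/K^2$. Length is bounded, so the total error is small. A rotation rule keeps the number of slopes small.

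### A. Bars and Parameters

For $x>1$, redefine $F_v(x)=F_v(1)-k(x-1)$. The function (5) is non-increasing and $4\sqrt k$-Lipschitz, so this change only lowers it. On $[-2,\infty)$ we have two properties.

- **(F1)** For a plan from $v$ to $w$ with total $(t,c)$, we have $F_w(x+t)\le F_v(x)+c$. For $x\le1$ this follows by concatenating plans. For $x\ge1$ both sides have slope $-k$.
- **(F2)** The function $F_v(x)-kx^2$ is concave, and the slopes of $F_v$ lie in $[-k,0]$. Hence $F_v'$ has total variation $O(k)$ on $D=[-2,13]$.

We maintain piecewise linear functions $U_v\ge F_v$ on $D$. At a discontinuity, $U_v$ takes the larger one-sided limit. Initially $U_v(x)=4-k(x-1)_+$, which has error at most 4.

The computation has logarithmically many *phases*, each halving the error. From now on $\eta\le2$ denotes the goal of the current phase, so $U_v\le F_v+2\eta$ on $D$ throughout it. For an integer $K$, put

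$$u=\frac\eta{K^2},\quad\xi=\sqrt{\frac uk},\quad\nu=\sqrt{ku},\quad J=\Big\lceil\log_2\frac{12}\xi\Big\rceil,\quad\theta=\frac\nu{2^J},\quad R=4KJ(J+1).$$

Let $K$ be the least integer with $K\ge100$ and $K^2\ge800(R+1)$. Then $K=O(\log^2(k/\eta))$, $K\ge12J$, $\nu\xi=u$ and $12\theta\le u$.

Put $\Gamma=1+K^{-2}$. The *levels* are the integer powers of $\Gamma$ in $[\xi/2,6]$. For $\lambda\in\theta\mathbb Z$, its *grain* is the largest of $\theta,2\theta,4\theta,\dots,\nu$ that divides it.

A *bar* is an affine function $S(x)=h-\lambda(x-m)$ on a *window* $[m-\ell,m+\ell]\subset[-2,\infty)$. Its *center* is $(m,h)$, its *radius* is $\ell$, and its *shape* is $(\ell,\lambda)$. We refer to $\lambda$ as its slope. The bar is *valid* at $v$ if $S\ge F_v$ on its window. By (F1), translating a valid bar by the total of a plan gives a valid bar at the end of the plan. For a price $\mu$, write $\pi_\mu(t,c)=c+\mu t$.

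### B. One Phase

First lower $U_o$ to its minimum with the linear interpolant of $k(-x)_+^2$ on $\xi\mathbb Z$. Then perform $R$ rounds of Algorithm 2. Finally, lower each $U_v$ on $[1,13]$ to its minimum with $U_v(1)-k(x-1)$.

**Algorithm 2 (one round).** The functions $U_v$ change only in Step 3.

**Step 1: seeds.** Consider every node $v$, level $\ell$ and $m\in(\ell/K^2)\mathbb Z$ with $-2\le m-\ell\le1$. Let $H$ be the least concave majorant of $U_v$ on $[m-\ell,m+\ell]$.

Take a supporting slope of $H$ at both ends of $[m-\frac34\ell,m+\frac34\ell]$ and at each multiple of $\xi$ between them. Add all multiples of $\nu$ between the extreme slopes taken. Round these slopes to $\theta\mathbb Z$. For each resulting slope, the lowest bar above $H$ on this window is a *seed* at $v$. The bars produced by rotation in the preceding round are also seeds, with duplicates removed.

**Step 2: searches.** For each shape $(\ell,\lambda)$ that has a seed, put $\rho=\ell/K$ and $\sigma=2u/\rho$. Run one search for each price $\mu=\lambda+j\sigma\ge0$, where $j$ is an integer with $|j|\le K$.

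A search starts with all seeds of its shape in a priority queue, keyed by $\pi_\mu$ of their centers. It repeatedly removes a bar $S$ of least key, located at a node $v$, and applies the first rule that fits.

- *Discard.* A *contact point* is an $x\le1$ with $|x-m|\le\ell/2$ and $S(x)\le U_v(x)+\eta$. If there is none, discard $S$. Otherwise let $x_S$ be the least one.
- *Rotate.* Suppose $\lambda$ has grain $\delta<\nu$. Put $S'(x)=S(x)+u-\delta(x-x_S)$ on $[m-\ell/\Gamma,m+\ell/\Gamma]$. If $S'\ge U_v$ on the possibly empty interval $[x_S+u/\delta,m+\ell/\Gamma]$, drop $S$. In that case save $S'$ for the next round, provided that $\ell/\Gamma$ is a level.
- *Reject.* Drop $S$ if this search has accepted at $v$ a bar whose center time is within $\rho$ of $m$.
- *Accept.* Store $S$. For each edge $e$ leaving $v$, insert $S+a_e(\mu)$ at its head, where $a_e(\mu)$ is a breakpoint of the edge function that minimizes $\pi_\mu$.

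**Step 3: update.** Lower each $U_v$ to its minimum with all seeds and accepted bars at $v$.

For each edge $e=(v,w)$, let $\hat g^e$ interpolate its function on $\lceil4/\zeta\rceil$ consecutive steps of length $\zeta=\xi/(2K)$, starting at its least travel time. Lower $U_w$ to its minimum with all bars $S+a$, where $S$ is accepted at $v$ and $a$ lies on the graph of $\hat g^e$.

All bars produced are valid. For a rotation, this holds because $S'\ge S$ up to $x_S+u/\delta$ and $S'\ge U_v$ afterwards. Thus $U_v\ge F_v$ is preserved. A rotation strictly increases the grain.

Keys leave a queue in non-decreasing order, since $\pi_\mu(a_e(\mu))\ge0$. Say that a bar *passes* if it is neither discarded nor rotated. Then:

- **(S)** For every passing bar, the same search accepts at the same node a bar with no larger key and with center time within $\rho$.

### C. Time Complexity

**Lemma 4.** *In one round, each node receives $\tilde O(1/\xi)$ seeds from majorants and accepts $\tilde O(1/\xi)$ bars. A phase takes time $\tilde O(M/\xi)$.*

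*Proof.* See Appendix IX-D. □

### D. Accuracy

For $x$ in the window of $S$, define the *score* $\mathrm{sc}(S,x)=S(x)+\eta(x-m)^2/\ell^2$.

**Lemma 5.** *Let $S$ have radius $\ell\in[0.9\xi,6]$, with $S\ge U_v$ in the interior of its window. Let $x\le1$ satisfy $|x-m|\le\ell/2$. Then Step 1 creates a seed $S'$ at $v$ with radius at least $\ell/\Gamma^2$ and $\mathrm{sc}(S',x)\le\mathrm{sc}(S,x)+5u$.*

*Proof.* See Appendix IX-E. □

Fix a target node $v^*$ and a due time $p\in[-2,1]$. Let $S$ be valid at $v$, and let $Q$ be a plan from $v$ to $v^*$ with total $(t,c)$. If $x=p-t$ lies in the window of $S$, define the *potential*

$$\Psi(S,Q)=\mathrm{sc}(S,x)+c-F_{v^*}(p).$$

By (F1), $\Psi\ge S(x)-F_v(x)+\eta(x-m)^2/\ell^2$. Therefore

$$\Psi\le\eta/4\quad\Longrightarrow\quad|x-m|\le\ell/2,\quad x\text{ is a contact point},\quad\ell\le6.\tag{8}$$

The last conclusion uses $m-\ell\ge-2$ and $x\le1$. We say that a bar has potential at most $\psi$ if this holds for some $Q$.

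**Lemma 6.** *Suppose a round has a seed of shape $(\ell,\lambda)$, with $\ell\ge0.9\xi$ and potential at most $\psi\le\eta/8$. Then at least one of the following holds after the round.*

*(a) $U_{v^*}(p)\le F_{v^*}(p)+\eta$.*

*(b) The next round has a seed with radius at least $\ell e^{1/(3K)}$ and potential at most $\psi+100u$.*

*(c) The next round has a seed with radius $\ell/\Gamma$, larger grain and potential at most $\psi+100u$.*

*Proof.* A *descendant* is a seed of this round with shape $(\ell,\lambda)$, translated along a plan. We identify descendants with their centers.

*A supporting parabola.* Choose a seed $z_0$ of this shape and a plan to $v^*$ that together minimize $\Psi$. The minimum exists because the total time is bounded and edge times are bounded away from zero. If the plan is empty, (8) and Step 3 give (a). Otherwise let it visit $v_0,\dots,v_n=v^*$ with edge points $a_1,\dots,a_n$, and put $z_i=z_0+a_1+\dots+a_i$.

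Let $m^*$ be the time coordinate of $z_n$, and put $\mu^*=\lambda+2\eta(m^*-p)/\ell^2$. By (8), $|\mu^*-\lambda|\le\eta/\ell$.

Consider a descendant $z_i+w$ at $v_i$, and let $y$ be the time coordinate of its *displacement* $w$. Suppose $|y|\le\ell/2$. Continuing it by $a_{i+1},\dots,a_n$ gives a potential that differs from the minimum by exactly $\pi_{\mu^*}(w)+u(y/\rho)^2$. Hence

$$\pi_{\mu^*}(w)\ge-u(y/\rho)^2.\tag{9}$$

Spending slightly more time on the first edge does not increase its cost, so (9) implies $\mu^*\ge0$.

Call a descendant at $v_i$ *near* if $|y|\le6\rho$ and $\pi_{\mu^*}(w)\le24u$. Its potential is at most $\psi+60u\le\eta/4$, so it is never discarded. Suppose it is rotated. The point $x$ in (8) satisfies $x\ge x_S$, so the value there rises by at most $u$. The smaller radius adds at most $\frac\eta4(\Gamma^2-1)\le u$ to the score. This gives (c). We may therefore assume that every queued near descendant passes.

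*Two separated bars give (b).* Suppose Step 3 lowers $U_{v_i}$ using two near descendants $b,b'$, where the center time of $b'$ exceeds that of $b$ by $r\in[\rho,6\rho]$. By (9) and nearness,

$$|\pi_\lambda(b'-b)|\le60u+6\rho\eta/\ell\le7Ku .$$

Join the left end of $b$ to the right end of $b'$. The resulting bar $B$ has radius $\ell+r/2$. Along it, $\pi_\lambda$ varies linearly from $\pi_\lambda(b)$ to $\pi_\lambda(b')$. So $B$ lies above the lower of the two parallel bars on that bar's window. On the remaining interval, of length $r$, it lies below the other by at most $7Ku\cdot r/(2\ell)\le21u$. After Step 3, therefore, $B+21u\ge U_{v_i}$ in the interior of its window.

For $s\in[-1,1]$, the point of $B$ at relative position $s$ is

$$b_s+s\ell(1,-\lambda),\qquad b_s=\tfrac{1-s}2\,b+\tfrac{1+s}2\,b'.$$

This is also the point at relative position $s$ on the bar with shape $(\ell,\lambda)$ and center $b_s$. Take the $s$ that corresponds to time $p$ after continuation. It exists because $\ell/2+6\rho<\ell$. These two bars then have equal potentials. For a fixed shape the potential is convex in the center, so their common potential is at most $\psi+60u$.

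Thus $B+21u$ is valid and has potential at most $\psi+81u\le\eta/4$. By (8) and Lemma 5, the next round has a seed with potential at most $\psi+86u$. Its radius is at least $\ell(1+\frac1{2K})\Gamma^{-2}\ge\ell e^{1/(3K)}$. This is (b).

*Two searches bracket the plan.* In $\lambda+\sigma\mathbb Z$, choose

$$\mu^L\in[\mu^*+\sigma,\mu^*+2\sigma],\qquad\mu^R\in[\mu^*-2\sigma,\mu^*-\sigma].$$

Both are within $K\sigma=2\eta/\ell$ of $\lambda$. Assume first that $\mu^R\ge0$, so both searches are run. Since $\sigma\rho=2u$, inequality (9) gives

$$\pi_{\mu^L}(w)\le0\ \Rightarrow\ y\notin(0,\rho],\qquad\pi_{\mu^R}(w)\le0\ \Rightarrow\ y\notin[-\rho,0).\tag{10}$$

Either hypothesis in (10) also implies $\pi_{\mu^*}(w)\le2\sigma|y|$, and hence nearness when $|y|\le6\rho$.

We show by induction on $i$ that, unless (b) holds, the two searches accept bars at $v_i$ whose displacements satisfy

$$\pi_{\mu^L}(w^L)\le0,\quad\pi_{\mu^R}(w^R)\le0,\quad y^L\le0\le y^R,\quad y^R-y^L<\rho.\tag{11}$$

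For $i=0$, apply (S) to $z_0$ in both searches and use (10). The resulting gap $y^R-y^L$ is at most $2\rho$. If it is at least $\rho$, we have two separated bars. Otherwise (11) holds.

Assume (11) at $v_{i-1}$. Let $e$ be the next edge, and put $a^L=a_e(\mu^L)$ and $a^R=a_e(\mu^R)$. By convexity, every point $a$ of the edge function between $a_i$ and $a^L$ has $\pi_{\mu^L}(a-a_i)\le0$. Applying (10) to $z_{i-1}+a$, with $a$ close to $a_i$, shows that $a^L$ takes no more time than $a_i$. Symmetrically, $a^R$ takes no less. There are two cases.

1. *The times of $a^L$ and $a^R$ differ by less than $3\rho$.* The two bars inserted at $v_i$ satisfy the first three conditions of (11), with gap below $4\rho$. They are near, so they pass. By (S) and (10), two accepted bars satisfy the same conditions with gap below $6\rho$. This gives either (11) or two separated bars.

2. *They differ by at least $3\rho$.* Between them, take a time interval of length $3\rho$ containing the time of $a_i$. All edge points $a$ over this interval satisfy $\pi_{\mu^*}(a-a_i)\le2\sigma\cdot3\rho=12u$. The time of $a_i$ is at most 3, and $\zeta\le\rho$. So the interval contains two interpolation points of $\hat g^e$ at distance between $\rho$ and $3\rho$. Add them to the bar accepted at $v_{i-1}$ with price $\mu^L$. The resulting descendants have $|y|\le4\rho$ and $\pi_{\mu^*}(w)\le16u$, and Step 3 uses both. They are separated bars.

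If the induction reaches $v_n$, a near descendant is accepted at $v^*$, and (a) follows.

Finally suppose $\mu^R<0$, so that $0\le\mu^*<2\sigma$. By (S), the search with price $\mu^L$ accepts a bar at $v_0$ with $|y|\le\rho$ and $\pi_{\mu^*}(w)\le4u$. The edge function is non-increasing, so points up to $3\rho$ later than $a_1$ satisfy $\pi_{\mu^*}(a-a_1)\le12u$. The argument of case 2 gives (b). □

*Proof of Theorem 2.* We show that a phase achieves (a) for every $v^*$ and every $p\in[-2,1]$. Its final step then extends the bound to $D$.

If $F_{v^*}(p)=4$, there is nothing to prove. Otherwise take a plan attaining (5), with time $t$. Then $p-t\in(-1,1]$. Take the tangent to $k(-x)_+^2$ at $p-t$, raise it by $2u$, and restrict it to radius $\xi$ around that point. This bar lies above $U_o$ and has potential $2u$. By Lemma 5, the first round has a seed with potential at most $7u$ and radius at least $\xi/\Gamma^2$.

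Suppose (a) never occurs, and apply Lemma 6 in each round. The potential stays at most $100(R+1)u\le\eta/8$. Outcome (c) occurs at most $J$ times in succession. So each block of $J+1$ rounds increases the logarithm of the radius by at least

$$\frac1{3K}-\frac J{K^2}\ge\frac1{4K}.$$

The radius never falls below $\xi\Gamma^{-J-2}\ge0.9\xi$, so the lemma remains applicable. After $4KJ$ blocks the radius is at least $0.9\xi e^J>6$, contradicting (8).

Lemma 4 gives the running time. Witness retrieval is described in Appendix IX-F. □

## VII. A MATCHING LOWER BOUND

We use the Direct-OR theorem of Abboud et al. [8]. Under SETH, for all $\gamma,\gamma'>0$ there is a constant $A$ for which the following problem has no $O(n^{1+\gamma-\gamma'})$-time algorithm. Given $n$ Subset Sum instances, each with at most $A\log n$ numbers and target $O(n^\gamma)$, decide whether at least one is solvable.

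**Theorem 3.** *Assume SETH, and let $\gamma,\gamma'>0$. No algorithm finds a feasible $(1+\varepsilon)$-optimal plan for all 16-flexible instances in time $O((M/\sqrt\varepsilon)^{1-\gamma'})$. This holds even if $\varepsilon^{-1/2}=M^{\gamma+o(1)}$ and $W$ is polynomial in $M$. In particular, time $M^{O(1)}\varepsilon^{-1/2+\gamma'}$ is impossible.*

*Proof.* Let $B=\Theta(n^\gamma)$ bound the targets. Delete numbers above $B$, and pad each instance with zeros to $m=\lceil A\log n\rceil$ numbers. Put $Q=4B(m+1)$.

For each instance, build a chain of fixed-speed edges from $o$ to a common node. A number $a$ gives two parallel edges, with (time, cost) equal to $(4B,4B)$ and $(4B+a,4B-a)$. The target $b$ gives one compulsory edge $(4B-b,4B+b)$. A path through a chain has total $(Q+x,Q-x)$, where $x$ is its subset sum minus the target. Note that $|x|\le Q/4$.

Join the common node to $d$ by a road of length $Q$, with emission rate $r^2$ at speed $r\in[\frac12,2]$. Its total emission function is $Q^2/t$. With deadline $2Q$, the least emission of a route is

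$$Q-x+\frac{Q^2}{Q-x}=2Q+\frac{x^2}{Q-x}.$$

This equals $2Q$ if $x=0$, and is at least $2Q+1/(2Q)$ otherwise.

Suppose some instance is solvable, and give the last edge share one. After time is normalized, a change $y$ with $|y|\le\frac14$ gives this edge the cost

$$\frac{\mathrm{OPT}}{2(1+2y)}\le\mathrm{OPT}\,\big(\tfrac12-y+4y^2\big).$$

So the truck instance is 16-flexible. With $\varepsilon=1/(8Q^2)$, the returned path must have $x=0$.

We can therefore decide the OR by running the algorithm up to its time bound and checking its path. Since $M=\Theta(n\log n)$ and $Q=\Theta(n^\gamma\log n)$, this contradicts the Direct-OR theorem. Taking $\gamma$ large proves the last statement. □

Some assumption such as flexibility is necessary for Theorem 1. Delete the last edge and use deadline $Q$. Then accuracy $1/(2Q)$ already decides the OR. As in [8], SETH thus excludes time $M^{O(1)}\varepsilon^{-1+\gamma'}$ on unrestricted instances.

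## VIII. CONCLUSION

When one optimal plan is $\kappa$-flexible, the a posteriori gap of [1] can be replaced by any prescribed factor $1+\varepsilon$. The deadline stays exact and the time stays near-linear in the network size. For constant $\kappa\ge16$, the resulting bound $\tilde O(M/\sqrt\varepsilon)$ is essentially optimal under SETH. We do not know the best dependence on $\kappa$. Reducing the logarithmic overhead enough for use on highway data is also open.

## IX. APPENDIX

### A. Proof of Lemma 1

(i) Include $t_l^e$ among the exceptional points of $e$. Before time is normalized, only finitely many deadlines are sums of exceptional points along a simple path. For any other deadline, an optimal solution has an edge at a non-exceptional time. Give that edge share one. Taylor's theorem yields (3) for large $\kappa$.

(ii) The stated edges have a common derivative $-\lambda^*\le0$. Otherwise, moving time between two of them would lower the cost. Give them shares proportional to $t^e$, so that $\varphi_e\le t^e/a$. For $|x|\le a^2$ we have $|\varphi_ex|\le at^e$. The Taylor remainder is then at most $b\,\mathrm{OPT}\varphi_e^2x^2/t^e\le\varphi_e(b/a)\mathrm{OPT}x^2$. □

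### B. Proof of Lemma 2

Consider, without listing it, the interpolant of $c^e$ on a uniform grid over $[t_l^e,t_u^e]$ with spacing at most $\eta/W$. It is convex and lies between $c^e$ and $c^e+\eta$. Find its first minimizer by bisection, and continue it as a constant from there. The result $\tilde c$ satisfies $\bar c^e\le\tilde c\le(1+\eta)\bar c^e$.

Use the value thresholds $(1+\sqrt\eta)^j$ and the thresholds $(\eta/W)(1+\sqrt\eta)^j$ for the absolute slope, with $j\ge0$, up to $W$. For each threshold, find by bisection the first grid cell in which that quantity falls below it, if there is one. Keep both ends of this cell. Also keep $t_l^e$ and the minimizer. Let $g^e$ interpolate the $\tilde O(\eta^{-1/2})$ kept points and be constant afterwards.

Between consecutive kept points, either $\tilde c$ is linear or no threshold is crossed. If the absolute slopes are at most $\eta/W$, the interpolation error is at most $\eta\le\eta\tilde c$. Otherwise both values and slopes vary by a factor at most $1+\sqrt\eta$. The error is then at most the interval length times the slope variation. This is at most $\sqrt\eta$ times the drop in value, and hence at most $\eta\tilde c$. Finally, $(1+\eta)^2\le1+3\eta$. □

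### C. Proof of Lemma 3

The objective in (4) is nonnegative and jointly convex, so $h^e$ is nonnegative and convex. Replacing $(t,z)$ by $(t+s,z+\omega s)$ with $s\ge0$ does not increase the objective. Hence $h^e$ is non-increasing.

Without the bounds on $z$, the problem is to minimize $[g^e(t^-)+\beta t^-]+[g^e(t^+)-\beta t^+]$ subject to $t^-+t^+=2t$. Merging the two sorted lists of slopes gives non-decreasing piecewise linear minimizers $t^-(t)$ and $t^+(t)$. They satisfy $t^-\le t^+$, since otherwise swapping them would be better.

By convexity, the constrained minimizers are $\max\{t^-(t),(1-\omega)t\}$ and $\min\{t^+(t),(1+\omega)t\}$. These are non-decreasing and have linearly many pieces. Substituting them into (4) therefore takes one linear scan. □

### D. Proof of Lemma 4

Fix a node $v$ and a level $\ell$. Divide the possible center times into $O(K^2/\ell)$ cells of width $\ell/(2K^2)$. For a cell $I$, let $V_I$ be the variation of $F_v'$ over the part of $D$ within distance $\ell$ of $I$. By (F2), $\sum_IV_I=O(K^2k)$.

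*Range of slopes.* A passing bar with center time in $I$ satisfies $S(x_S)\le F_v(x_S)+3\eta$. It also lies above $F_v$ at $x_S\pm\ell/4$. Comparing difference quotients confines its slope to an interval of length $V_I+24\eta/\ell$ that depends only on $I$.

The same bound holds for the supporting slopes in Step 1. To see this, apply the argument to the least concave majorant of $F_v$ on the window. That majorant lies within $2\eta$ below $H$, and its difference quotients lie between the extreme slopes of $F_v$.

Summing over the cells, the number of seeds from majorants is

$$O\Big(\sum_I\Big(1+\frac\ell\xi+\frac{V_I+\eta/\ell}\nu\Big)\Big)=\tilde O(1/\xi).$$

Here we used $\ell\ge\xi/2$ and $k/\nu=1/\xi$. The same sum bounds the number of pairs (cell, slope) of passing bars with grain $\nu$.

*Finer slopes.* Let $S_1,S_2$ be passing bars in one cell with the same grain $\delta<\nu$, and suppose $\lambda_2-\lambda_1\ge12K^2\delta$. Let $x_1,x_2$ be their least contact points. Since $S_1$ was not rotated, there is an $r\ge u/\delta$ with

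$$x_1+r\le m_1+\ell/\Gamma,\qquad U_v(x_1+r)>S_1(x_1+r)-\delta r .$$

The cell width is at most $\ell-\ell/\Gamma$, so $x_1+r$ and $x_2$ lie in both windows. Validity and $U_v\le F_v+2\eta$ give

$$(S_2-S_1)(x_1+r)\ge-2\eta-\delta r,\qquad(S_2-S_1)(x_2)\le3\eta .$$

Subtracting, and using $\eta=K^2u\le K^2\delta r$, we get

$$(\lambda_2-\lambda_1)(x_1+r-x_2)\le(5K^2+1)\delta r .$$

Hence $x_2\ge x_1+r/2\ge x_1+\xi/2$.

The contact points of a cell lie in an interval of length $2\ell$. So each cell has at most $12K^2(1+4\ell/\xi)$ passing slopes of each grain $\delta<\nu$. Summing over cells and grains again gives $\tilde O(1/\xi)$.

A search accepts at most one bar per cell at $v$. Each shape has at most $2K+1$ searches, and there are $\tilde O(1)$ levels. This proves the counts.

*Searches and majorants.* Accepted bars cause $\tilde O(M/\xi)$ insertions per round. Rotation does not depend on the price, so each seed yields at most one distinct rotated seed. The number of seeds therefore grows additively over the rounds and stays $\tilde O(M/\xi)$.

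Store the pieces of $U_v$ in a balanced tree, with an upper convex hull at each tree node. Then $U_v(x)+\lambda x$ can be maximized over an interval in polylogarithmic time. The first point where it reaches a given value can be found in the same time. This implements the discard and rotation tests. In Step 1, each breakpoint of $U_v$ belongs to $\tilde O(1)$ windows, so all majorants take time near-linear in the size of $U_v$ plus the number of windows.

*Updates.* For a bar $S$ of slope $\lambda$, consider the minimum of $S(x-t)+\hat g^e(t)$ over $t$. By convexity it is attained at a fixed minimizer of $\hat g^e(t)+\lambda t$, or with $x-t$ at an end of the window. So the envelope in Step 3 consists of one translate of each bar and two translates of $\hat g^e$ per bar.

Of two translates of a convex function, the earlier one is lower up to some threshold and the later one is lower afterwards. The threshold can be found by bisection. A stack scan in order of translation therefore computes their envelope, in which each translate occupies at most one interval.

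The breakpoints of a translate are $\zeta$ apart. For $n$ translates, the envelope thus has $O(n+1/\zeta)$ linear pieces on $D$. Each edge consequently contributes $\tilde O(1/\xi)$ line segments per round. Each $U_v$ is the lower envelope of all segments contributed to it so far, which takes near-linear time to compute [15]. □

### E. Proof of Lemma 5

Let $\ell'$ be the largest level that is at most $\ell/\Gamma$. Let $m'$ be the multiple of $\ell'/K^2$ nearest to $m$. The new window lies in the interior of the old one, so its majorant satisfies $H\le S$. Also $|x-m'|/\ell'\le|x-m|/\ell+2K^{-2}$. Hence the quadratic term of the score rises by at most $3u$.

The point $x$ lies between consecutive sample points of Step 1, at distance at most $\xi$ from each other. Before rounding, some chosen slope lies between their supporting slopes and within $\nu$ of a supporting slope at $x$. Its supporting line touches $H$ between these sample points. It therefore exceeds $H(x)$ by at most $\nu\xi=u$. Rounding the slope adds at most $2\ell'\theta\le u$. □

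### F. Retrieval of Witnesses

Keep all versions of the functions $U_v$, with a pointer from each piece to the object that produced it. Each queued bar stores its predecessor, its seed, and the totals of the edge choices made since that seed. For functions of the form (4), it also stores the totals of both encoded plans.

To explain a value at $x\le1$, move from a translated bar directly to its seed, subtracting the stored time and cost. For a piece produced by $\hat g^e$, first subtract that edge choice. The true edge cost at that time is no larger than $\hat g^e$.

A seed from a majorant lies above an earlier $U_v$ at the current time. A rotated seed lies above its parent bar or above an earlier $U_v$. In both cases, continue with that earlier object.

Neither the current time nor the current value increases along these steps. Starting below 4, we therefore end at the interpolant of $k(-x)_+^2$ at $o$. The collected edge choices form the required witness.

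There are $O(1)$ such steps per round, so the totals take time $\tilde O(1)$. Following the predecessor pointers lists the plan itself in time proportional to at most the number of stored bars. □
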